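\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\edge}{\mathsf{e}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pil}{\textsc{PILBoost}}
\newcommand{\trap}{\mathcal{T}}

\title{Being Robust, Slowly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sypherd, Nock and Sankar proposed to undo data corruption by tuning a hyperparameter of the loss. They gave a booster, \pil, that accepts a general link function, and suggested that rough knowledge of the corruption is enough. We determine what rough knowledge costs. Suppose that the clean data has margin $\gamma$, that the label flip rate is only known to lie in a fixed interval, and that one may try $N$ links and keep the best iterate in hindsight. With the best choice of links, the number of rounds that \pil\ needs to reach clean error $\eps$ is $\exp(\Theta(1/(N\gamma\eps)))$, up to a polynomial factor. The lower bound holds on one three-point sample. A larger sample extends it to all convex potential boosters with exact or damped line search. The upper bound is attained by explicit proper losses. In particular, a single convex potential tolerates every rate in the interval at a given margin, but every such potential is exponentially slow to boost. The same three points defeat the surrogate of the $\alpha$-loss for all $\alpha$ at once. They defeat all convex potentials at once when the flip rate varies across examples by order $\gamma\eps$, and this order is tight.
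\end{abstract}

\section{Introduction}

A loss that corrects label noise usually has to be told how much noise there is. The framework of \emph{twist-properness}, due to Sypherd, Nock and Sankar~\cite{sns}, puts this information in a hyperparameter: for each corruption, or \emph{twist}, some value of the hyperparameter should recover the clean posterior. They show that an extension of the $\alpha$-loss has this property, and they boost its convex surrogate with \pil, an algorithm that sees the loss only through a monotone link function. On the strength of experiments with three values of $\alpha$, they suggest that ``peripheral'' knowledge of the twist suffices in practice. They also ask for other losses that combine correction with algorithmic convenience.

We ask how far any choice of losses can take this programme in the worst case. The classical obstacle is the theorem of Long and Servedio~\cite{ls10}, which defeats every convex potential with symmetric label noise. However, their sample and its margin are chosen \emph{after} the potential, whereas a hyperparameter is chosen after the data. Their theorem also leaves open what a convex potential can do at a prescribed margin.

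We therefore fix the margin $\gamma$ and the target clean error $\eps$, and model peripheral knowledge by an interval $[p_1,p_2]$ that contains the flip rate. The uncertainty is measured by
\begin{equation}\label{eq:Lambda}
\Lambda := \ln\frac{1-2p_1}{1-2p_2}.
\end{equation}
The learner designs $N$ links, boosts with each for $T$ rounds, and keeps the best classifier seen. Our main result is that the least sufficient $T$ satisfies
\begin{equation}\label{eq:main}
\exp\Big(\frac{\Lambda}{700\,N\gamma\eps}\Big)\;<\;T\;\le\;\frac{24}{(\gamma\eps)^2}\exp\Big(\frac{8\Lambda}{N\gamma\eps}\Big)
\end{equation}
whenever $N\gamma\eps\le 10^{-3}$. The lower bound assumes a step size condition modelled on that of~\cite{sns}. We then show that, for small $\gamma$ and $\eps$, line search does not change the order of the exponent.

Both sides of~\eqref{eq:main} are, to our knowledge, new already for $N=1$. At a prescribed margin, noise of unknown rate does \emph{not} defeat all convex potential boosters, even with linear models. It makes all of them exponentially slow, on a problem that is solvable in polynomial time.

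The reason is short. To withstand flip rate $p$, a link must be nearly flat, at a height determined by $p$, while its argument doubles. Each flat stretch serves a range of rates of width $O(\gamma\eps)$. A link that serves many rates must therefore spread over many doublings, and the booster must travel through all of them. The links of the $\alpha$-loss have no such stretch unless $p=O(\gamma\eps)$, so no tuning of $\alpha$ helps on our sample.

\section{Related work}

\textit{Convex boosting under noise.} The closest result is~\cite{ls10}, restated in~\cite[Theorem 2]{ls22}: for every convex potential and every rate in $(0,1/2)$, there is a separable three-point sample on which the minimizer of the noisy risk has clean error $1/2$. We borrow from it the idea of a planar sample in which the victim is a short vector of large mass. Mansour, Nock and Williamson~\cite{mnw} extend that theorem to asymmetric proper losses and show that richer models, such as decision trees, escape it. Non-convex versions of the $\alpha$-loss are studied on the same sample in~\cite{giveup}. The unhinged loss~\cite{unhinged} is unaffected by symmetric noise but can be inaccurate even without noise~\cite{ls22}. That note asks which potentials combine robustness with accuracy, and Theorem~\ref{thm:upper} gives one answer.

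\textit{Known rates.} If the rate is known, the loss can be corrected~\cite{natarajan}, and margin halfspaces are learnable in polynomial time with a leaky ReLU loss~\cite{bylander,dgt,ddkwz}. This loss corresponds to a link that is exactly flat at the right height~\cite{ckmy}. An unknown rate is traditionally handled by trying a grid of guesses~\cite{al}. Our lower bounds show that, for convex boosting in polynomially many rounds, a grid of spacing $\gamma\eps$ can be thinned by at most a logarithmic factor. Our upper bound combines flatness with homogeneity, the property that makes least squares classification invariant under symmetric noise~\cite{manwani}.

\textit{Stronger twists.} Convex losses have known limits under adversarial labels~\cite{bendavid,dktz}, where one distribution can be bad for all of them, and under malicious noise of rate beyond order $\gamma\eps$~\cite{ls11}. For each convex loss, \cite{dgt} gives a bad instance with Massart noise. Theorem~\ref{thm:blunt} uses one instance for all convex potentials, with noise that is almost uniform.

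\textit{Round complexity.} Mukherjee, Rudin and Schapire~\cite{mrs} bound the rounds of AdaBoost from below by showing that good solutions have large norm and that the norm grows slowly. Theorem~\ref{thm:lower} follows this outline, with the large norm forced by uncertainty about the rate.

\section{Links, twists and cautious boosting}

Throughout, $0<\gamma\le 1/20$ and $0<\eps\le 1/2$.

\medskip\noindent\textbf{Samples.} A sample is a finite set of examples $(x_i,y_i)$, with $y_i\in\{-1,1\}$ and positive masses summing to one, together with weak classifiers $h_1,\dots,h_d$ valued in $[-1,1]$. We write $z_i:=(y_ih_j(x_i))_{j\le d}$, and $\E_i$ for the average over examples. The sample has \emph{margin} $\gamma$ if some $u$ with $\|u\|_1\le1$ satisfies $z_i\cdot u\ge\gamma$ for all $i$. The \emph{clean error} of the classifier $\sum_j\beta_jh_j$ is
\[
\err(\beta):=\Pr\nolimits_i[z_i\cdot\beta\le 0].
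\]

\noindent\textbf{Twists.} A twist flips the label on a fraction $p_i\in[0,1/2)$ of the mass of example $i$. As in~\cite{ls10,mnw}, the booster receives these exact proportions, so sampling error plays no role. We write $\nu_i:=1-2p_i$, and $\nu:=1-2p$ for a generic rate $p$. The \emph{spread} of the twist is $\ln(\max_i\nu_i/\min_i\nu_i)$. Spread zero is symmetric label noise (SLN). If all $p_i>0$, the twist moves every posterior towards $1/2$ without crossing it, which~\cite{sns} calls \emph{strictly Bayes blunting}.

\medskip\noindent\textbf{Links.} A \emph{link} is a continuous non-decreasing function $f:\R\to[0,\infty)$ with $f(0)>0$. It plays the role of the pseudo-inverse link of~\cite{sns}: an example with margin $m$ receives weight $f(-m)$. Its potential is a convex function $F$ with $F'(m)=-f(-m)$. Every convex potential in the sense of~\cite{ls10} (convex, non-increasing, $C^1$, with $F'(0)<0$ and $F(+\infty)=0$) arises in this way. The twisted risk is
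\[
\Phi(\beta):=\E_i\big[(1-p_i)F(z_i\cdot\beta)+p_iF(-z_i\cdot\beta)\big],
\]
and the \emph{edge} of $h_j$ on the twisted sample is
\begin{equation}\label{eq:edge}
\edge_j(\beta):=-\partial_j\Phi(\beta)=\E_i\big[z_{ij}\,G_{p_i}(z_i\cdot\beta)\big],
\qquad G_p(m):=(1-p)f(-m)-pf(m).
\end{equation}
The net weight $G_p$ is continuous and non-increasing, and $G_p(0)=\nu f(0)>0$.

\medskip\noindent\textbf{Runs.} A \emph{run} starts at $\beta^0=0$ and changes one coordinate in each round, producing $\beta^1,\beta^2,\dots$ The weak learner chooses the coordinate. Our lower bounds allow any such choice, even one that uses the clean labels. \pil\ with \emph{configuration} $(f,a_f)$, where $a_f>0$, makes the update $\beta_j\leftarrow\beta_j+a_f\edge_j(\beta)$.

\begin{assumption}\textbf{(O)}
The link $f$ is $L$-Lipschitz for some $L$ with $a_fL\le2$.
\end{assumption}

For an exact link and weak classifiers bounded by $M=1$, this follows from the curvature assumption \textbf{(O2)} of~\cite{sns}. We impose it on the link actually used. Our other negative results need no regularity of $f$ and apply to the following runs.

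\begin{definition}
A run is \emph{cautious} if every round that adds $s$ to a coordinate $j$ ends at a point where $s\,\edge_j\ge0$.
\end{definition}

In words, no step passes the minimum of $\Phi$ along its coordinate. Exact line search, as in~\cite{ls10}, is cautious, and so is any shrinkage of it. The \emph{path} of a run is the polygonal line through its iterates. Since $\edge_j$ is non-increasing in $\beta_j$, a cautious step has $s\,\edge_j\ge0$ along its whole segment.

\section{Tuned links}

We first isolate a property that a link needs in order to withstand a given rate.

\begin{definition}
Let $0<\kappa\le1/20$. A link is \emph{$\kappa$-tuned to $p$ at scale $\tau>0$} if
\[
G_p(\tau)\le2\kappa\,G_p(0)\qquad\text{and}\qquad G_p(2\tau)\ge-\kappa\,G_p(0).
\]
\end{definition}

Thus the weights of the clean and flipped copies of an example nearly cancel on all of $[\tau,2\tau]$. The condition weakens as $\kappa$ grows. It is convenient to read it through the \emph{profile} of the link,
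\[
\varphi(m):=\frac{f(m)-f(-m)}{f(m)+f(-m)}.
\]
The profile is continuous and odd. It is non-decreasing because $f(-m)/f(m)$ is non-increasing on $[0,\infty)$.

\begin{lemma}\label{lem:count}
\textbf{(a)} If $f$ is $\kappa$-tuned to $p$ at scale $\tau$, then
\[
(1-4\kappa)\nu\le\varphi(\tau)\le\varphi(2\tau)\le(1+2\kappa)\nu,
\]
and the logarithms of the two outer terms differ by at most $7\kappa$.

\textbf{(b)} Let $\tau_0>0$ and $R\ge1$. The values $\ln(1-2p)$ for which $f$ is $\kappa$-tuned to $p$ at some scale in $[\tau_0,R\tau_0]$ are covered by intervals of total length at most $7\kappa\log_2(4R)$.
\end{lemma}

The proof is in Appendix~\ref{app:count}.

\medskip\noindent\textbf{A three-point trap.} Let $\trap(\gamma,\eps)$ be the following sample with two weak classifiers.
\[
\begin{array}{c|ccc}
\text{example} & A & B & P\\ \hline
z & (1/2,\,1/2) & (0,\,1/2) & (-10\gamma,\,-5\gamma)\\
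\text{mass} & (1-\eps)/2 & (1-\eps)/2 & \eps
\end{array}
\]
The vector $u=(-2/5,3/5)$ gives margins $1/10$, $3/10$ and $\gamma$, so the sample has margin $\gamma$. A classifier with $\err(\beta)<\eps$ must have $z_P\cdot\beta>0$. The sample depends neither on the link nor on the twist.

\begin{lemma}\label{lem:trap}
Let $\gamma\eps\le10^{-3}$ and $\kappa:=40\gamma\eps$. Twist $\trap(\gamma,\eps)$ with rate $p$ on $A$ and $P$, and rate $p'$ on $B$. Suppose that $z_P\cdot\beta>0$, where $\beta$ is a minimizer of $\Phi$ or an iterate of a cautious run. Then there is $\tau>0$ with
\begin{equation}\label{eq:trap}
G_p(\tau)\le2\kappa\,G_p(0)\qquad\text{and}\qquad G_{p'}(2\tau)\ge-\kappa\,G_p(0).
\end{equation}
In the case of a run, the path visits $(-2\tau,4\tau)$ before it reaches $\beta$.
\end{lemma}

The proof is in Appendix~\ref{app:trap}. Under SLN, the lemma says that only tuned links leave the trap. We draw two consequences before counting rounds.

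\medskip\noindent\textbf{The $\alpha$-loss.} For $\alpha>0$, the $\alpha$-loss has Bayes risk
\[
\underline{L}(\eta)=\frac{\alpha}{\alpha-1}\Big(1-\big(\eta^\alpha+(1-\eta)^\alpha\big)^{1/\alpha}\Big),
\]
understood by continuity at $\alpha=1$. The extension of~\cite{sns} to $\alpha<0$ has the same Bayes risk as $|\alpha|$. The \emph{exact link} is the inverse of $-\underline{L}'$. For $\alpha>1$, \cite{sns} boosts instead with the \emph{clipped link}, which is the inverse of
\begin{equation}\label{eq:cil}
\eta\mapsto\frac{\alpha}{\alpha-1}\left(1-\Big(\frac{2(1-\eta)^\alpha}{\eta^\alpha+(1-\eta)^\alpha}\Big)^{1-1/\alpha}\right),\qquad\eta\ge1/2.
\end{equation}
Both links satisfy $f(m)+f(-m)=1$, and both equal $0$ or $1$ outside the range of the inverted map.

\begin{theorem}\label{thm:alpha}
Twist $\trap(\gamma,\eps)$ with SLN of any rate $p\in[1000\gamma\eps,1/2)$. For the exact link of any $\alpha\in\R\setminus\{0\}$, and for the clipped link of any $\alpha\in(1,\infty)$, every minimizer of $\Phi$ and every iterate of every cautious run has clean error at least $\eps$.
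\end{theorem}

For example, on the single sample $\trap(10^{-4},1/2)$, no $\alpha$ beats a fair coin at any rate of $5\%$ or more. The proof is in Appendix~\ref{app:alpha}.

\medskip\noindent\textbf{Bayes blunting twists.} A slight departure from SLN has the same effect on all links.

\begin{theorem}\label{thm:blunt}
Let $\gamma\eps\le10^{-3}$, and let $0\le p<p'<1/2$ satisfy $\ln\frac{1-2p}{1-2p'}\ge300\gamma\eps$. Twist $\trap(\gamma,\eps)$ with rate $p$ on $A$ and $P$, and rate $p'$ on $B$. For every link, every minimizer of $\Phi$ and every iterate of every cautious run has clean error at least $\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:blunt}. The link may be designed with full knowledge of the sample and the twist. Hence the pointwise correction of Bayes blunting twists in~\cite{sns} has no general counterpart for linear models trained with a convex potential. Theorem~\ref{thm:upper} will show that spread $\gamma\eps/8$ can be tolerated, so the threshold is tight up to a constant.

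\section{Boosting without knowing the twist}

We now fix $0\le p_1<p_2<1/2$ and define $\Lambda$ by~\eqref{eq:Lambda}. As $p$ ranges over $[p_1,p_2]$, the value $\ln\nu$ ranges over an interval of length $\Lambda$. We write $\nu_-:=1-2p_2$.

\medskip\noindent\textbf{The lower bound.} By Lemma~\ref{lem:count}, covering this interval takes many scales, and \pil\ reaches only logarithmically many in $T$ rounds.

\begin{theorem}\label{thm:lower}
Let $N\gamma\eps\le10^{-3}$. For any $N$ configurations satisfying \textbf{(O)}, there is a rate $p\in[p_1,p_2]$ with the following property. On $\trap(\gamma,\eps)$ with SLN of rate $p$, \pil\ with any of these configurations and any weak learner has
\[
\err(\beta^t)\ge\eps\qquad\text{for all }\; t\le\exp\Big(\frac{\Lambda}{700\,N\gamma\eps}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. There is no conflict with the convergence theorem of~\cite{sns}, which assumes weak learning on the sample being boosted. Here only the clean sample is separable.

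\medskip\noindent\textbf{A matching family of losses.} Lemma~\ref{lem:count} suggests a profile that grows by a factor $1+O(\gamma\eps)$ with each doubling, that is, a small power. For $b,\delta\in(0,1]$, define the \emph{power link}
\begin{equation}\label{eq:power}
f_{b,\delta}(m):=\frac12+\frac{\operatorname{sign}(m)}{2}\cdot\min\Big\{|m|,\;b\,(|m|/b)^{\delta},\;1\Big\}.
\end{equation}
It is $1/2$-Lipschitz, so $(f_{b,\delta},2)$ satisfies \textbf{(O)}. Its potential is eventually constant, so after a shift it is a convex potential in the sense of~\cite{ls10}. The link increases strictly from $0$ to $1$ on a bounded interval. It is therefore the exact link of a symmetric proper loss, whose Bayes risk satisfies $-\underline{L}'=f_{b,\delta}^{-1}$ on $(0,1)$.

\begin{theorem}\label{thm:upper}
Let $N\ge1$, $\delta:=\gamma\eps/8$, and $b_k:=\delta^\delta\nu_-e^{k\Lambda/N}$ for $0\le k<N$. Take any sample with margin $\gamma$, and any twist with rates in $[p_1,p_2]$ and spread at most $\delta$. There is $k$ such that \pil\ with configuration $(f_{b_k,\delta},2)$, and a weak learner that maximizes $|\edge_j|$, satisfies
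\[
\#\{t\ge0:\err(\beta^t)\ge\eps\}\;\le\;\frac{24}{(\gamma\eps)^2}\exp\Big(\frac{8\Lambda}{N\gamma\eps}\Big).
\]
For this $k$, every minimizer of $\Phi$ also has clean error less than $\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The bound does not depend on the number of examples or weak classifiers. Under SLN, no clean labels are needed to select a good iterate, because the twisted error of a binary classifier is $p$ plus $\nu$ times its clean error. Theorems~\ref{thm:lower} and~\ref{thm:upper} together give our main result.

\begin{corollary}\label{cor:main}
Let $T$ be the least integer for which some $N$ configurations satisfying \textbf{(O)} achieve the following, with a weak learner that maximizes $|\edge_j|$: for every sample with margin $\gamma$ and every SLN rate in $[p_1,p_2]$, one of the $N$ runs of \pil\ reaches clean error less than $\eps$ within $T$ rounds. If $N\gamma\eps\le10^{-3}$, then $T$ satisfies~\eqref{eq:main}.
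\end{corollary}

For a fixed interval of rates, it follows that
\[
N=\Theta\Big(\frac{1}{\gamma\eps\,\ln(1/(\gamma\eps))}\Big)
\]
configurations are necessary and sufficient for $T$ to be polynomial in $1/(\gamma\eps)$.

\medskip\noindent\textbf{Line search.} Theorem~\ref{thm:lower} uses the fact that the iterates of \pil\ grow at most linearly. Line search has no such limit, and it can cross many scales in one round. Nevertheless, a link that is tuned at a large scale has a sharp bend near the origin, relative to that scale. An example held at this bend forces a cautious run to zigzag in tiny steps.

\begin{theorem}\label{thm:line}
For $0<p_1<p_2<1/2$ there is $c=c(p_1,p_2)>0$ such that the following holds. Suppose that
\begin{equation}\label{eq:side}
\max\{\gamma,\eps\}\cdot\min\{N,\ \ln(1/(\gamma\eps))\}\le c.
\end{equation}
For any $N$ links, there are a sample with margin $\gamma$ and an SLN rate $p\in[p_1,p_2]$ on which every cautious run of each of these links has
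\[
\err(\beta^t)\ge\eps\qquad\text{for all }\; t\le\gamma^2\eps\,\exp\Big(\frac{c}{N\gamma\eps}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:line}. For $N=1$, condition~\eqref{eq:side} only asks that $\gamma$ and $\eps$ be below a constant. It holds for all $N$ when $\gamma$ and $\eps$ are small and polynomially related. The runs of Theorem~\ref{thm:upper} have $a_fL=1$ and are therefore cautious, so the exponent is tight up to its constant.

\section{Conclusion}

For convex boosting of linear models under label noise, the number of losses tried and the logarithm of the number of rounds trade off against each other, and their product has order $1/(\gamma\eps)$. Power links attain this trade-off. The surrogate of the $\alpha$-loss fails for every $\alpha$, and every convex potential fails once the spread of the twist exceeds a constant times $\gamma\eps$. These are worst-case statements, and they do not dispute the empirical gains reported in~\cite{sns}. Our lower bounds do not cover steps that overshoot beyond \textbf{(O)}. This includes some fixed-step runs with $\alpha>2$, whose links are not Lipschitz. Whether such steps can improve the exponent remains open.

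\begin{thebibliography}{99}
\bibitem{al} D. Angluin and P. Laird. Learning from noisy examples. \emph{Machine Learning}, 2, 1988.
\bibitem{bendavid} S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. \emph{ICML}, 2012.
\bibitem{bylander} T. Bylander. Learning linear threshold functions in the presence of classification noise. \emph{COLT}, 1994.
\bibitem{ckmy} S. Chen, F. Koehler, A. Moitra and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787, 2020.
\bibitem{ddkwz} I. Diakonikolas, J. Diakonikolas, D. M. Kane, P. Wang and N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352, 2023.
\bibitem{dgt} I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. \emph{NeurIPS}, 2019.
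\bibitem{dktz} I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. arXiv:2006.06742, 2020.
\bibitem{ls10} P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. \emph{Machine Learning}, 78(3):287--304, 2010.
\bibitem{ls11} P. M. Long and R. A. Servedio. Learning large-margin halfspaces with more malicious noise. \emph{NIPS}, 2011.
\bibitem{ls22} P. M. Long and R. A. Servedio. The perils of being unhinged: on the accuracy of classifiers minimizing a noise-robust convex loss. \emph{Neural Computation}, 34(6):1488--1499, 2022. arXiv:2112.04590.
\bibitem{mnw} Y. Mansour, R. Nock and R. C. Williamson. Random classification noise does not defeat all convex potential boosters irrespective of model choice. \emph{ICML}, 2023.
\bibitem{manwani} N. Manwani and P. S. Sastry. Noise tolerance under risk minimization. \emph{IEEE Transactions on Cybernetics}, 43(3), 2013.
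\bibitem{mrs} I. Mukherjee, C. Rudin and R. E. Schapire. The rate of convergence of AdaBoost. arXiv:1106.6024, 2011.
\bibitem{natarajan} N. Natarajan, I. S. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. \emph{NIPS}, 2013.
\bibitem{sns} T. Sypherd, R. Nock and L. Sankar. Being properly improper. arXiv:2106.09920, 2021.
\bibitem{giveup} T. Sypherd, N. Stromberg, R. Nock, V. Berisha and L. Sankar. Smoothly giving up: robustness for simple models. arXiv:2302.09114, 2023.
\bibitem{unhinged} B. van Rooyen, A. K. Menon and R. C. Williamson. Learning with symmetric label noise: the importance of being unhinged. \emph{NIPS}, 2015.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

By the definitions of $G_p$ and $\varphi$,
\begin{equation}\label{eq:profile}
G_p(m)=\frac{f(m)+f(-m)}{2}\,\big(\nu-\varphi(m)\big),\qquad f(m)+f(-m)\ge f(0)=\frac{G_p(0)}{\nu}.
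\end{equation}
Thus $G_p(\tau)\le2\kappa G_p(0)$ gives $\nu-\varphi(\tau)\le4\kappa\nu$, and $G_p(2\tau)\ge-\kappa G_p(0)$ gives $\varphi(2\tau)-\nu\le2\kappa\nu$. Since $\kappa\le1/20$,
\[
\ln\frac{1+2\kappa}{1-4\kappa}\le2\kappa+\frac{4\kappa}{1-4\kappa}\le7\kappa.
\]
This proves \textbf{(a)}.

For \textbf{(b)}, consider the points $2^k\tau_0$ with $0\le k\le\lceil\log_2R\rceil$. There are at most $\log_2(4R)$ of them, and for each $\tau\in[\tau_0,R\tau_0]$ one of them lies in $[\tau,2\tau]$. If $f$ is $\kappa$-tuned to $p$ at scale $\tau$, this point satisfies $(1-4\kappa)\nu\le\varphi(2^k\tau_0)\le(1+2\kappa)\nu$. For each $k$, that confines $\ln\nu$ to an interval of length at most $7\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:trap}}\label{app:trap}

The three margins are
\[
m_A=\frac{\beta_1+\beta_2}{2},\qquad m_B=\frac{\beta_2}{2},\qquad m_P=-5\gamma(2\beta_1+\beta_2)=10\gamma(m_B-2m_A).
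\]
Put $\kappa_0:=20\gamma\eps/(1-\eps)\le\kappa$. After multiplication by $4/(1-\eps)$, the two edges are
\[
E_1=G_p(m_A)-2\kappa_0G_p(m_P),\qquad E_2=G_p(m_A)+G_{p'}(m_B)-\kappa_0G_p(m_P).
\]
It suffices to prove~\eqref{eq:trap} with $\kappa_0$ in place of $\kappa$.

\medskip\noindent\textbf{Minimizers.} Here $E_1=E_2=0$ and $m_P>0$. Hence $G_p(m_A)=2\kappa_0G_p(m_P)\le2\kappa_0G_p(0)$, which forces $m_A>0$. Since $m_B>2m_A$,
\[
G_{p'}(2m_A)\ge G_{p'}(m_B)=-\kappa_0G_p(m_P)\ge-\kappa_0G_p(0).
\]
Take $\tau=m_A$.

\medskip\noindent\textbf{Cautious runs.} Consider the first round that ends with $m_P>0$, and let $j$ be its coordinate. Its step is negative, because $m_P$ decreases in both coordinates. Its segment contains a point $q=(-2\tau,4\tau)$ with $m_P=0$, at which $m_A=\tau$ and $m_B=2\tau$. By caution, $E_j(q)\le0$. If $\tau\le0$, both $E_1(q)$ and $E_2(q)$ would be positive, so $\tau>0$. Stop the path at $q$. The stopped path has $m_P\le0$ throughout. We claim that
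\begin{equation}\label{eq:signs}
E_1(q)\le0\le E_2(q).
\end{equation}

Let $q'$ be the first point of the path with $\beta_1=-2\tau$. It is reached by a negative step on coordinate $1$, so $E_1(q')\le0$. Also $m_P(q')\le0$ gives $q'_2\ge4\tau>0$. Let $q''$ be the first point of the path with $\beta_2=q'_2$. It is reached by a positive step on coordinate $2$, so $E_2(q'')\ge0$. It comes no later than $q'$, so $q''_1\ge-2\tau$. Therefore $q\le q'\le q''$ coordinatewise.

Each of the three functions $G_p(m_A)$, $G_{p'}(m_B)$ and $-G_p(m_P)$ is non-increasing in both coordinates. Hence
\[
E_2(q)\ge E_2(q')\ge E_2(q'')\ge0.
\]
If $j=1$, this proves~\eqref{eq:signs}. If $j=2$, then $E_2(q)\le0$, so $E_2(q)=E_2(q')=0$. Each of the three monotone functions must then take the same value at $q$ and $q'$. Thus $E_1(q)=E_1(q')\le0$, and~\eqref{eq:signs} holds again.

Finally, $E_1(q)\le0$ says that $G_p(\tau)\le2\kappa_0G_p(0)$. Then $E_2(q)\ge0$ gives
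\[
G_{p'}(2\tau)\ge\kappa_0G_p(0)-G_p(\tau)\ge-\kappa_0G_p(0).
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:alpha}}\label{app:alpha}

We may assume $\alpha>0$. For both links, $\varphi=2f-1$. For $w\in(0,1)$, let $m>0$ be the unique solution of $\varphi(m)=w$. We first show that, uniformly in $\alpha$,
\begin{equation}\label{eq:elastic}
\frac{d\ln m}{d\ln w}\le\frac{3}{1-w^2}.
\end{equation}
Write $w=\tanh\theta$ and $\eta=(1+w)/2$, so that $\eta/(1-\eta)=e^{2\theta}$.

\medskip\noindent\textbf{Exact link.} Differentiating $\underline{L}$ gives, for a constant $C_\alpha>0$,
\[
m=C_\alpha\,\frac{\sinh((\alpha-1)\theta)}{\alpha-1}\,\cosh(\alpha\theta)^{1/\alpha-1},
\]
and hence
\[
\frac{d\ln m}{d\theta}=(\alpha-1)\big[\coth((\alpha-1)\theta)-\tanh(\alpha\theta)\big].
\]
For $\alpha>1$, this derivative equals
\[
\frac{(\alpha-1)\cosh\theta}{\sinh((\alpha-1)\theta)\cosh(\alpha\theta)}\le\frac1\theta.
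\]
For $\alpha=1$, we have $m=2\theta$ and the derivative is $1/\theta$. For $\alpha<1$, the inequality $\coth t\le1+1/t$ for $t>0$ bounds it by $1/\theta+2$.

\medskip\noindent\textbf{Clipped link.} Put $k:=1-1/\alpha$ and $s(\theta):=\ln((1+e^{2\alpha\theta})/2)$. By~\eqref{eq:cil}, $m=(1-e^{-ks})/k$. Since $s\ge\alpha\theta$ and $s'\le2\alpha$,
\[
\frac{d\ln m}{d\theta}=\frac{ks'}{e^{ks}-1}\le\frac{s'}{s}\le\frac2\theta.
\]

In all cases, \eqref{eq:elastic} follows from $d\theta/d\ln w=w/(1-w^2)$ and $w\le\min\{1,\theta\}$.

Now suppose that a minimizer or a cautious iterate has error less than $\eps$. The hypothesis on $p$ implies $\gamma\eps<10^{-3}$. By Lemma~\ref{lem:trap}, the link is $\kappa$-tuned to $p$ at some scale $\tau$, where $\kappa=40\gamma\eps\le p/25$. By Lemma~\ref{lem:count}\textbf{(a)},
\[
\varphi(2\tau)\le(1+2\kappa)(1-2p)\le1-p,\qquad \ln\varphi(2\tau)-\ln\varphi(\tau)\le7\kappa.
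\]
For $w\le1-p$ we have $1-w^2\ge3p/2$. Integrating~\eqref{eq:elastic} from $\varphi(\tau)$ to $\varphi(2\tau)$ gives $\ln2\le14\kappa/p\le0.56$, which is false. \qed

\subsection{Proof of Theorem~\ref{thm:blunt}}\label{app:blunt}

Let $\nu':=1-2p'$ and $\kappa:=40\gamma\eps$. If a minimizer or a cautious iterate has error less than $\eps$, then Lemma~\ref{lem:trap} and~\eqref{eq:profile} give
\[
(1-4\kappa)\nu\le\varphi(\tau)\le\varphi(2\tau)\le\nu'+2\kappa\nu.
\]
Hence $\nu'/\nu\ge1-240\gamma\eps$. On the other hand, $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and $\gamma\eps\le10^{-3}$ give $\nu'/\nu\le e^{-300\gamma\eps}\le1-255\gamma\eps$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\kappa:=40\gamma\eps\le1/25$. Fix a configuration and a rate $p\in[p_1,p_2]$, and write $G:=G_p$. Suppose that, for some choices of the weak learner, the run reaches error less than $\eps$ within $T$ rounds.

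\medskip\noindent\textbf{Step 1: the run is cautious and slow.} The function $G$ is $L$-Lipschitz, and all entries of the $z_i$ lie in $[-1/2,1/2]$. So $\edge_j$ is $(L/4)$-Lipschitz in $\beta_j$. By \textbf{(O)}, a step $s=a_f\edge_j$ changes $\edge_j$ by at most half its magnitude, and is therefore cautious. It decreases $\Phi$ by at least $s^2/a_f-Ls^2/8\ge3s^2/(4a_f)$.

By convexity and $|\edge_j(0)|\le G(0)/2$, we have $\Phi(0)-\Phi(\beta^t)\le G(0)\|\beta^t\|_1/2$. If $s_1,\dots,s_t$ are the steps, the Cauchy--Schwarz inequality gives
\[
\|\beta^t\|_1^2\le t\sum_{k\le t}s_k^2\le\frac23\,t\,a_fG(0)\,\|\beta^t\|_1.
\]
Thus the path of the first $T$ rounds stays in the $\ell_1$ ball of radius $\frac23Ta_fG(0)$.

\medskip\noindent\textbf{Step 2: the link is tuned at a bounded scale.} By Lemma~\ref{lem:trap}, $f$ is $\kappa$-tuned to $p$ at a scale $\tau$ such that $(-2\tau,4\tau)$ lies on this path. Hence $\tau\le Ta_fG(0)/9$. Also $L\tau\ge G(0)-G(\tau)\ge0.9\,G(0)$, so \textbf{(O)} gives $\tau\ge\frac49a_fG(0)$. In particular $T\ge4$. Since $G(0)=\nu f(0)$ and $\nu\in[\nu_-,e^\Lambda\nu_-]$,
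\[
\tau\in[\tau_0,R\tau_0],\qquad\tau_0:=\tfrac49\,a_ff(0)\nu_-,\qquad R:=Te^\Lambda/4.
\]
Neither $\tau_0$ nor $R$ depends on $p$.

\medskip\noindent\textbf{Step 3: counting.} Suppose that for every $p\in[p_1,p_2]$, one of the $N$ configurations can succeed within $T$ rounds. Lemma~\ref{lem:count}\textbf{(b)} gives
\[
\Lambda\le7\kappa N\log_2(Te^\Lambda)\le404\,N\gamma\eps\,(\Lambda+\ln T).
\]
Since $N\gamma\eps\le10^{-3}$,
\[
\ln T\ge\Big(\frac1{404}-\frac1{1000}\Big)\frac{\Lambda}{N\gamma\eps}>\frac{\Lambda}{700\,N\gamma\eps}.
\]
The theorem is the contrapositive. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\nu:=\min_i\nu_i$. Choose $k$ with $1\le\nu/(\nu_-e^{k\Lambda/N})\le e^{\Lambda/N}$, and put $b:=b_k\le\nu$. The profile $\varphi=2f_{b,\delta}-1$ is $1$-Lipschitz, and $2G_{p_i}=\nu_i-\varphi$. Define
\[
\tau_i:=b\,(\nu_i/b)^{1/\delta},\qquad\tau:=\min_i\tau_i,
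\]
so that $\varphi(\tau_i)=\nu_i$. The choice of $b$ and the bound on the spread give
\begin{equation}\label{eq:scales}
\frac b\delta\le\tau\le\frac b\delta\,e^{\Lambda/(N\delta)},\qquad\tau_i\le e\tau,\qquad\nu_i\le e^\delta\nu.
\end{equation}
Let
\[
\psi_i(m):=\int_{\tau_i}^m(\varphi(t)-\nu_i)\,dt\ge0,\qquad\Psi(\beta):=\E_i\,\psi_i(z_i\cdot\beta).
\]
Then $\partial_j\Psi=-2\edge_j$, so $\Psi$ and $2\Phi$ differ by a constant.

\medskip\noindent\textbf{Step 1: the initial value.} On $[b,\tau_i]$ we have $\varphi(t)=\nu_i(t/\tau_i)^\delta$. On $[0,b]$, the value $\varphi(t)=t$ falls short of this expression by at most $b-t$. Hence
\[
\psi_i(0)=\int_0^{\tau_i}(\nu_i-\varphi(t))\,dt\le\frac{\delta}{1+\delta}\,\nu_i\tau_i+\frac{b^2}{2}\le\frac32\,\delta\nu_i\tau_i,
\]
where we used $b\le\nu_i$ and $b\le\delta\tau_i$. Since $e^{1+\delta}\le3$, \eqref{eq:scales} gives
\begin{equation}\label{eq:psi0}
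\Psi(0)\le\tfrac92\,\delta\nu\tau.
\end{equation}

\noindent\textbf{Step 2: a bad classifier has a large edge.} Suppose that $\Psi(\beta)\le\Psi(0)$. Put $\rho_i:=\max\{0,\varphi(z_i\cdot\beta)-\nu_i\}$. On $[\tau,\infty)$ the slope of $\varphi$ is at most $\lambda:=\delta\nu/\tau$. A non-decreasing $\lambda$-Lipschitz function that rises from $0$ to $\rho_i$ has integral at least $\rho_i^2/(2\lambda)$. Therefore $\psi_i(z_i\cdot\beta)\ge\rho_i^2/(2\lambda)$, and by~\eqref{eq:psi0},
\[
(\E_i\rho_i)^2\le\E_i\rho_i^2\le2\lambda\Psi(0)\le9\delta^2\nu^2.
\]
Let $u$ witness the margin, so that $\gamma\le z_i\cdot u\le1$. A misclassified example has $\nu_i-\varphi(z_i\cdot\beta)\ge\nu$, and every example has $\nu_i-\varphi(z_i\cdot\beta)\ge-\rho_i$. If $\err(\beta)\ge\eps$, it follows that
\begin{equation}\label{eq:bigedge}
2\max_j|\edge_j(\beta)|\ge\E_i\big[(\nu_i-\varphi(z_i\cdot\beta))\,z_i\cdot u\big]\ge\nu\gamma\eps-3\delta\nu=5\delta\nu.
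\end{equation}
A minimizer has $\Psi(\beta)\le\Psi(0)$ and zero edges, so its error is less than $\eps$.

\medskip\noindent\textbf{Step 3: progress.} The derivative $\partial_j\Psi$ is $1$-Lipschitz in $\beta_j$. So the step $2\edge_j=-\partial_j\Psi$ decreases $\Psi$ by at least $(2\edge_j)^2/2$. In particular, every iterate has $\Psi(\beta^t)\le\Psi(0)$. By~\eqref{eq:bigedge}, each iterate with error at least $\eps$ is followed by a decrease of at least $25\delta^2\nu^2/2$. Since $\Psi\ge0$, by~\eqref{eq:scales} and~\eqref{eq:psi0} the number of such iterates is at most
\[
\frac{9\tau}{25\,\delta\nu}\le\frac{9}{25\,\delta^2}\,e^{\Lambda/(N\delta)}\le\frac{24}{(\gamma\eps)^2}\exp\Big(\frac{8\Lambda}{N\gamma\eps}\Big),
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:line}}\label{app:line}

We join several blocks of examples. Each block has its own two weak classifiers, which vanish on the other blocks. A cautious run on the union restricts to a cautious run on each block. If the blocks have margins $\gamma_k$, witnessed by vectors $u_k$, the union has margin $(\sum_k1/\gamma_k)^{-1}$, witnessed by the corresponding multiple of $\sum_ku_k/\gamma_k$.

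One block will be a trap. The others are \emph{brakes}. A brake has parameters $r\in[1/2,1)$, $\sigma\in(0,1]$ and a level $\ell\in(0,r]$. It consists of two examples:
\[
z_Q=(1,1)\ \text{ with mass }\eps\sigma/\ell,\qquad z_W=-\sigma(1,r)\ \text{ with mass }\eps.
\]
The vector $(-(1+r)/4,\,1/2)$ shows that it has margin $\sigma(1-r)/4$. For a fixed link and SLN rate $p$, write $G:=G_p$ and
\[
X(\ell):=\inf\{m\ge0:G(m)\le\ell\,G(0)\}\in[0,\infty].
\]
The function $X$ is non-increasing, and $X(1)=0$.

\begin{lemma}\label{lem:brake}
Suppose that $m_0>0$ satisfies $G(-m_0)>G(0)/r^2$. If a cautious run on a brake reaches $z_W\cdot\beta>0$ within $T$ rounds, then
\[
X(\ell)\le X(\ell/r)+Tm_0/\sigma.
\]
\end{lemma}

\begin{proof}
Let $m_Q$ and $m_W$ be the two margins. Up to a common positive factor, the edges are $G(m_Q)-\ell G(m_W)$ and $G(m_Q)-r\ell G(m_W)$. We track
\[
v:=(1-r)\beta_2=m_Q+m_W/\sigma.
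\]
The first round that ends with $m_W>0$ makes a negative step and contains a point with $m_W=0$. At that point $m_Q=v$, and caution gives $G(v)\le\ell G(0)$ for either coordinate. Since $\ell<1$, this implies $v>0$ and $v\ge X(\ell)$. The round does not increase $v$, so $v\ge X(\ell)$ already at its start.

Consider an earlier round that increases $v$. It adds some $s>0$ to $\beta_2$. It starts with $m_W\le0$, so it ends with $m_W\le-\sigma rs$ and $m_Q\ge v$. If it ends with $v\ge X(\ell/r)$, then caution gives, at its endpoint,
\[
r\ell\,G(m_W)\le G(m_Q)\le G(v)\le(\ell/r)\,G(0).
\]
Hence $m_W>-m_0$ and $s<m_0/(\sigma r)$. The increase in $v$ is $(1-r)s\le m_0/\sigma$. By induction, $v\le X(\ell/r)+tm_0/\sigma$ after the first $t$ rounds, as long as they precede the round considered above. The lemma follows.
\end{proof}

\noindent\textbf{Step 1: parameters.} Put
\[
r:=(1+p_1\nu_-/2)^{-1/3}\in(1/2,1),\qquad K:=\frac{1024}{(1-r)^4},\qquad\kappa:=K\gamma\eps.
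\]
Condition~\eqref{eq:side} implies $\max\{\gamma,\eps\}\le c/\ln2$. Taking $c$ small in terms of $p_1$ and $p_2$, we may assume that $\kappa\le1/20$ and that Lemma~\ref{lem:trap} applies to $\trap(2\gamma,2\eps)$.

Let $J\ge1$ be the least integer with $r^J\le2\kappa$. Then $r^J\ge\kappa$, so
\begin{equation}\label{eq:J}
J\le\frac{\ln(1/\kappa)}{1-r}\le\frac1{4\gamma\eps},
\qquad
\sum_{k=1}^Jr^{-k/2}\le\frac{2}{(1-r)\sqrt\kappa}=\frac{1-r}{16\sqrt{\gamma\eps}}.
\end{equation}
Let $D:=\min\{N,J\}$. Then $D\le\min\{N,\ln(1/(\gamma\eps))\}/(1-r)$. Decreasing $c$ further, we may assume that
\begin{equation}\label{eq:small}
D\eps\le\frac14,\qquad D\gamma\le\frac{1-r}{16},\qquad\frac{7Kc}{\ln2}<\Lambda.
\end{equation}
Let $T:=\lfloor\gamma^2\eps\exp(c/(N\gamma\eps))\rfloor$. Since $\err(0)=1$, we may assume $T\ge1$.

\medskip\noindent\textbf{Step 2: choosing the rate.} For each link, let $m_0>0$ be the least point with $\varphi(m_0)=\nu_-/2$, if there is one. By Lemma~\ref{lem:count}\textbf{(a)}, if the link is $\kappa$-tuned to a rate in $[p_1,p_2]$ at scale $\tau$, then $m_0$ exists and $\tau\ge m_0$. Moreover, for every $p\in[p_1,p_2]$,
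\begin{align*}
G_p(-m_0)&=\nu f(m_0)+p\,\big(f(m_0)+f(-m_0)\big)\varphi(m_0)\\
&\ge\nu f(0)\,(1+p_1\nu_-/2)\;>\;G_p(0)/r^2.
\end{align*}
So $m_0$ satisfies the hypothesis of Lemma~\ref{lem:brake}.

Apply Lemma~\ref{lem:count}\textbf{(b)} to each link that has an $m_0$, with $\tau_0=m_0$ and $R=JT/\gamma$. By~\eqref{eq:J} and~\eqref{eq:small}, the resulting intervals have total length at most
\[
7\kappa N\log_2\frac{4JT}{\gamma}\le7\kappa N\log_2\frac{T}{\gamma^2\eps}\le\frac{7Kc}{\ln2}<\Lambda.
\]
We can therefore fix $p\in[p_1,p_2]$ such that each link is $\kappa$-tuned to $p$ only at scales larger than its own $JTm_0/\gamma$, or at no scale.

\medskip\noindent\textbf{Step 3: choosing the brakes.} Suppose that a link is $\kappa$-tuned to $p$ at scale $\tau$. Then $0<X(2\kappa)\le\tau$. By continuity and monotonicity of $G$, the link is also $\kappa$-tuned to $p$ at scale $X(2\kappa)$. Hence
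\[
X(r^J)\ge X(2\kappa)>JTm_0/\gamma.
\]
Let $k\in\{1,\dots,J\}$ be the least index with $X(r^k)>kTm_0/\gamma$. Since $X(1)=0$,
\begin{equation}\label{eq:gap}
X(r^k)>X(r^{k-1})+Tm_0/\gamma.
\end{equation}
Let $I$ be the set of indices obtained in this way from the tuned links, so that $|I|\le D$. For each $k\in I$, include a brake with parameter $r$, level $r^k$, and
\[
\sigma_k:=\min\big\{1,\sqrt{\gamma r^k/\eps}\big\}.
\]
Since $r^k\ge\kappa\ge\gamma\eps$, we have $\sigma_k\ge\gamma$. By~\eqref{eq:J} and~\eqref{eq:small}, the brakes have total mass at most
\[
D\eps+\sqrt{\gamma\eps}\,\sum_{k=1}^Jr^{-k/2}\le\frac12.
\]
Give the remaining mass to a copy of $\trap(2\gamma,2\eps)$, with its masses scaled proportionally. Its example $P$ then has mass at least $\eps$. The reciprocal margins of the blocks sum to
\[
\frac1{2\gamma}+\frac4{1-r}\sum_{k\in I}\frac1{\sigma_k}
\le\frac1{2\gamma}+\frac4{1-r}\Big(D+\sqrt{\frac\eps\gamma}\,\sum_{k=1}^Jr^{-k/2}\Big)\le\frac1\gamma.
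\]
So the sample has margin $\gamma$.

\medskip\noindent\textbf{Step 4: every link fails.} If a link is not $\kappa$-tuned to $p$ at any scale, then it is not $160\gamma\eps$-tuned either. By Lemma~\ref{lem:trap}, no cautious run ever classifies $P$ correctly. Otherwise, \eqref{eq:gap}, the bound $\sigma_k\ge\gamma$ and Lemma~\ref{lem:brake} show that no cautious run classifies the example $W$ of the corresponding brake correctly within $T$ rounds. In both cases $\err(\beta^t)\ge\eps$ for all $t\le T$. \qed

\end{document}
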